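\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vl}{\underline{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Voltage Collapse Stabilization in Meshed AC Networks\\ with Uniform R/X Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voltage collapse stabilization uses flexible loads to hold an overloaded network at its loadability limit. Avraam and Mallada achieved it for a single direct current line and left general alternating current networks open. We show that the answer depends on the R/X ratios of the lines. We consider meshed networks with fixed-phasor sources and the exact, coupled power flow equations. The loads restore both active and reactive power with a common time constant, and satisfy a sign condition that in the lossless case excludes reactive generation.

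When all lines share one R/X ratio, we prove that the classical energy function is a Lyapunov function of the load dynamics as long as every load voltage exceeds $\sqrt2-1\approx0.41$ times the largest source voltage. For thermostatic loads, nonzero voltages suffice. In this range an operating point can lose stability only where the power flow Jacobian is singular. For any loading branch in this range that starts at a stable point and ends in a generic saddle-node, we give a controller that serves the demand up to the nose, and otherwise stabilizes the nose with proportional shedding. The controller uses the line data and voltage phasors, and one sufficiently small gain works for all levels of flexible demand.

Uniformity cannot be dropped. With an arbitrarily small spread of line angles, there are networks in which no control of the flexible loads stabilizes the branch beyond an arbitrarily small fraction of their capacity.
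\end{abstract}

\section{Introduction}\label{sec:intro}

A load that receives less power than it needs responds by raising its admittance. Close to the transfer limit of the network this response depresses the voltage without delivering more power, and the result is Voltage Collapse (VC)~\cite{vcv}. Operators usually guard against VC by tracing a branch of power flow solutions up to its nose and keeping a margin from that point~\cite{vcv,dobson}. Avraam and Mallada~\cite{am} proposed to stabilize the nose instead, by letting flexible loads give up exactly the demand that cannot be delivered. They proved local stability of such a Voltage Collapse Stabilization (VCS) controller for loads fed by one direct current (DC) line. They left open the behavior when demand equals capacity, and the extension to general networks, in particular to alternating current (AC) networks.

The main obstacle in AC networks is the behavior of the loads that are \emph{not} controlled. In DC networks, and in the equivalent decoupled reactive model, raising one admittance lowers all voltages. This order structure underlies the large-signal theory of load restoration~\cite{liuvu,cui}, and the feasible demands are completely characterized~\cite{jeeninga}. The order structure is lost when active and reactive power interact.

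The other classical tool is the energy function of a lossless network~\cite{nm,tav}, which extends to a uniform R/X ratio~\cite{dlc} and has long served as a measure of proximity to VC~\cite{do}. Its standard derivation takes active loads to be independent of voltage, which a recovering load is not. Accordingly, the Lyapunov functions of Davy and Hiskens~\cite{dh} allow recovery dynamics in the reactive power only. For loads that restore both powers, Nguyen and Turitsyn~\cite{nt} give sufficient conditions for local stability under unknown time constants, and point out that oscillatory instability can precede the nose. This leaves two questions for meshed AC networks:
\begin{itemize}
\item When is the nose the actual stability limit of loads that restore active and reactive power?
\item Can flexible loads stabilize the nose, wherever the inflexible loads are located?
\end{itemize}

We study both for networks with fixed-phasor sources, whose loads share a time constant and satisfy the sign condition \eqref{eq:sign}. Suppose first that the R/X ratio is uniform, as it is in a lossless network. We show that the classical energy function, with no added term, decreases along the load dynamics of~\cite{am} whenever all load voltages exceed $\sqrt2-1$ per unit (Theorem~\ref{thm:energy}). The bound does not depend on the size or topology of the network, nothing is assumed about phase angles, and for thermostatic loads the bound is zero. It follows that trajectories with bounded angles converge unless a voltage falls to this bound (Theorem~\ref{thm:vc}), and that one matrix norm decides local stability (Theorem~\ref{thm:region}). We are not aware of an earlier Lyapunov function for coupled active and reactive load recovery on meshed networks.

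We use this structure to design a VCS controller for any loading branch above the bound that starts at a stable point and ends in a generic saddle-node (Theorem~\ref{thm:stab}). For a sufficiently small gain it stabilizes the desired point below, at and above capacity, and it tolerates arbitrary changes in the level of flexible demand. Its two loops follow known ideas, namely unfolding a fold by proportional feedback~\cite{sk} and tuning a parameter slowly towards a bifurcation~\cite{ms}. The energy function identifies a feedback signal for which they work on every such network.

Finally, we show that VCS is not feasible in general AC networks. It can fail for every controller even when the R/X ratios are arbitrarily close to uniform (Theorem~\ref{thm:imp}).

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:infl} analyzes it without control. The controller is defined in Section~\ref{sec:vcs} and analyzed in Section~\ref{sec:stab}. Section~\ref{sec:limits} contains the counterexamples and Section~\ref{sec:concl} concludes. Lemmas are proved in the Appendix.

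\section{Problem Setup}\label{sec:setup}

We write $j=\sqrt{-1}$, $\bar x$ for the conjugate of $x$, $x^H$ for its conjugate transpose, $[x]$ for the diagonal matrix with diagonal $x$, and $(t)_+=\max\{t,0\}$. We identify $\C^n$ with $\R^{2n}$ through $\ip{x}{x'}=\re x^Hx'$. Gradients, Jacobians and their eigenvalues refer to this real structure.

\medskip\noindent
\textbf{Network Model:} The network is a connected graph with load buses $N=\{1,\dots,n\}$ and a nonempty set $S$ of source buses. Bus $i$ has voltage $V_i=v_ie^{j\theta_i}$. The source phasors are fixed and arbitrary, and we choose units so that $\max_{k\in S}v_k=1$. Until Section~\ref{sec:limits} the R/X ratio is uniform, so line $\{i,k\}$ has admittance $w_{ik}e^{-j\alpha}$ with $w_{ik}>0$ and a common angle $\alpha$. We put $w_{ik}=0$ if there is no line. Lossless networks have $\alpha=\pi/2$, and DC networks have $\alpha=0$ and real data.

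Multiplying all admittances by $e^{j\alpha}$ does not change the voltages. Let $y_i$ be the load admittance at bus $i$ after this rotation. Kirchhoff's laws for $V=(V_i)_{i\in N}$ read
\begin{equation}\label{eq:kcl}
(L+[y])V=h,
\end{equation}
where $L_{ii}=\sum_{k\in N\cup S}w_{ik}$, $L_{ik}=-w_{ik}$ for $k\ne i$, and $h_i=\sum_{k\in S}w_{ik}V_k$. The matrix $L$ is real, symmetric and positive definite, so \eqref{eq:kcl} determines $V$ whenever $\re y\ge0$. In that case $L_{ii}v_i\le|L_{ii}+y_i|v_i\le\sum_kw_{ik}v_k$, that is,
\begin{equation}\label{eq:sub}
\sum_{k\in N\cup S}w_{ik}(v_k-v_i)\ge0,\qquad i\in N.
\end{equation}
By the maximum principle, $v_i\le1$ for all $i$. The power $P_i+jQ_i$ consumed at bus $i$ is encoded by
\[
s_i=v_i^2y_i=e^{j\alpha}(P_i-jQ_i).
\]

\medskip\noindent
\textbf{Dynamic Load Model:} A load with demand $s_i^0=e^{j\alpha}(P_{0,i}-jQ_{0,i})$ updates its conductance and susceptance according to
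\begin{equation}\label{eq:load}
\dot y_i=-v_i^{\gamma-2}\left(v_i^2y_i-s_i^0\right).
\end{equation}
The exponent $\gamma\in[-2,2]$ and the time constant, normalized to one, are common to all loads. The value $\gamma=2$ gives the AC form of the model in~\cite{am}, and $\gamma=0$ gives the thermostatic model $\dot y_i=s_i^0/v_i^2-y_i$ of~\cite{vcv}. We assume
\begin{equation}\label{eq:sign}
\re s_i^0=P_{0,i}\cos\alpha+Q_{0,i}\sin\alpha\ge0.
\end{equation}
In a lossless network this means $Q_{0,i}\ge0$, while $P_{0,i}$ may have either sign. Zero demand is allowed. By \eqref{eq:sign} the set $\{\re y\ge0\}$ is forward invariant, and we take it as the state space.

A bus may host several loads. Since \eqref{eq:load} is linear in $(y_i,s_i^0)$ for given $v_i$, their totals obey the same equation. If $v_i$ tends to a positive limit and the set-points converge, then each individual load attains its own set-point. We therefore work with the totals.

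\medskip\noindent
\textbf{Power Flow Solutions:} While the voltages are nonzero we use the coordinates $z_i=\log v_i+j\theta_i$, with $\theta_i\in\R$ continuous in time. They determine
\[
y_i(z)=(h-LV)_i/V_i,\qquad s_i(z)=\bar V_i\,(h-LV)_i .
\]
The equilibria of \eqref{eq:load} are the power flow solutions $s(z)=s^0$, and $Ds(z)$ is the power flow Jacobian. Our operating region is
\begin{equation}\label{eq:omega}
\Omega=\{z\in\C^n:\ \re y(z)\ge0,\ \ v_i>\vl\ \ \forall i\in N\},\qquad \vl=\frac{|\gamma|}{|\gamma|+2\sqrt2}.
\end{equation}
Thus $\vl=\sqrt2-1$ for $\gamma=2$, and $\vl=0$ for $\gamma=0$. For comparison, the voltage at the nose of a single line is at least $1/2$.

\medskip\noindent
\textbf{Network Capacity ($\lmax$):} We split the demand as
\[
s^0=s^I+\mu\kappa,\qquad \re s^I\ge0,\quad\re\kappa\ge0.
\]
The \emph{inflexible} demand $s^I\in\C^n$ must be served. The \emph{flexible} demand $\mu\kappa$ has level $\mu\ge0$ and pattern $\kappa\in\C^n$, with $\kappa_i=0$ at buses without flexible loads. We define capacity in the usual way, by continuation.

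\begin{definition}[Regular Loading Branch]\label{def:branch}
A regular loading branch is a continuous curve $z_\lambda\in\Omega$, $\lambda\in[0,\lmax]$, $\lmax>0$, with $s(z_\lambda)=s^I+\lambda\kappa$, such that:
\begin{enumerate}[label=\alph*)]
\item the linearization of \eqref{eq:load} with $s^0=s^I$ at $z_0$ is Hurwitz;
\item $Ds(z_\lambda)$ is nonsingular for $\lambda<\lmax$;
\item the nose $z_{\lmax}$ is a generic saddle-node: there $Ds$ has a one-dimensional kernel, and its right and left null vectors $\xi_*,\eta_*$ satisfy $\ip{\eta_*}{\kappa}\neq0$ and $\ip{\eta_*}{D^2s[\xi_*,\xi_*]}\ne0$.
\end{enumerate}
\end{definition}

The conditions in c) are the standard ones~\cite{dobson}. The goal of VCS is to stabilize $z_\lambda$ with $\lambda=\min\{\mu,\lmax\}$. At that point the inflexible demand is met and bus $i$ sheds $\kappa_i(\mu-\lmax)_+$. The star network of~\cite{am} has a regular loading branch whenever its inflexible demand is below the line capacity, and this target is then the proportional allocation of~\cite{am}.

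\section{System Analysis with Inflexible Loads}\label{sec:infl}

In this section $s^0$ is constant and no load is controlled.

\subsection{Energy Function}

Define
\begin{equation}\label{eq:W}
\Pi(z)=\frac12\sum_{\{i,k\}}w_{ik}|V_i-V_k|^2,\qquad W(z)=\Pi(z)+\ip{s^0}{z}.
\end{equation}
In a lossless network $\ip{s^0}{z}=\sum_i(P_{0,i}\theta_i+Q_{0,i}\log v_i)$, so $W$ is the potential energy of~\cite{nm,tav}. Note that $W$ contains the demands, and not the instantaneous consumptions. From $dV=[V]dz$ we get $d\Pi=\ip{LV-h}{[V]dz}$, and hence
\begin{equation}\label{eq:grad}
\nabla\Pi(z)=-s(z),\qquad\nabla W(z)=s^0-s(z).
\end{equation}

The loads in \eqref{eq:load} recover at the unequal rates $v_i^\gamma$. Multiplying $L$ by a diagonal matrix generally destroys positive definiteness, and for stiff lines a very small variation of the diagonal is enough. The next lemma shows that this does not happen when the diagonal comes from the voltage profile of the network itself.

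\begin{lemma}[Voltage-Weighted Laplacian]\label{lem:hardy}
For every $z\in\Omega$ and every nonzero $x\in\C^n$,
\[
\re\, x^H[v]^{-\gamma}(L+[y])x>0 .
\]
\end{lemma}

\begin{theorem}[Energy Function of \eqref{eq:load}]\label{thm:energy}
In the coordinates $z$, the dynamics \eqref{eq:load} are
\begin{equation}\label{eq:gradient}
B(z)\dot z=-\nabla W(z),\qquad B(z)=[\bar V][v]^{-\gamma}(L+[y])[V].
\end{equation}
On $\Omega$ the symmetric part of $B$ is positive definite. In particular,
\begin{equation}\label{eq:Wdot}
\dot W=-\ip{\dot z}{B\dot z}<0
\end{equation}
at every point of $\Omega$ that is not a power flow solution.
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:kcl} in time gives $(L+[y])[V]\dot z=-[V]\dot y$. By \eqref{eq:load} and \eqref{eq:grad}, $\dot y=[v]^{\gamma-2}\nabla W$. Multiplying on the left by $[\bar V][v]^{-\gamma}$ yields \eqref{eq:gradient}. For $\xi\ne0$ and $x=[V]\xi$, the number $\ip{\xi}{B\xi}$ is the quantity in Lemma~\ref{lem:hardy}, so it is positive. Finally, $\dot W=\ip{\nabla W}{\dot z}=-\ip{\dot z}{B\dot z}$, and $\dot z=0$ only if $\nabla W=0$.
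\end{proof}

The derivation of \eqref{eq:gradient} does not differentiate $s^0$. Therefore $B\dot z=s(z)-s^0$ also holds when the set-point $s^0$ depends on time or on the state.

\subsection{Voltage Collapse}

The energy function restricts the long-term behavior of every trajectory.

\begin{theorem}[Convergence or Collapse]\label{thm:vc}
Let $z(t)$, $t\in[0,T)$, be a maximal solution of \eqref{eq:load} with nonzero voltages. At least one of the following holds:
\begin{enumerate}[label=\alph*)]
\item $T=\infty$ and $z(t)$ converges to a power flow solution in $\Omega$;
\item a voltage falls to the bound: $\liminf_{t\to T}\min_{i\in N}v_i(t)\le\vl$;
\item synchronism is lost: $\theta_i(t)-\theta_k(t)$ is unbounded for some line $\{i,k\}$.
\end{enumerate}
Moreover, every compact connected component of a sublevel set $\{z\in\Omega:W(z)\le W_0\}$ is forward invariant, and a) holds for all solutions that start in it.
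\end{theorem}

\begin{proof}
Suppose that b) and c) fail. The graph is connected and the source angles are fixed, so $\theta(t)$ is bounded. Since also $v_i\le1$, the solution eventually stays in a compact subset of $\Omega$, and $T=\infty$. On that subset Theorem~\ref{thm:energy} gives $\dot W\le-c\,|\dot z|\,|\nabla W|$ for some $c>0$.

Let $z^*$ be a limit point, so that $W(z(t))$ eventually decreases to $W^*=W(z^*)$. If $W^*$ is reached in finite time, the solution is constant from then on. Otherwise we use the argument of~\cite{ama}. Since $W$ is real analytic, the {\L}ojasiewicz inequality provides $\vartheta\in(0,1)$ and $C>0$ with $|W-W^*|^{1-\vartheta}\le C|\nabla W|$ in a ball around $z^*$. In this ball
\[
|\dot z|\le-\frac{C}{c\,\vartheta}\,\frac{d}{dt}(W-W^*)^{\vartheta}.
\]
Hence, once $z(t)$ is close enough to $z^*$, the remaining path is too short to leave the ball, and it has finite length. Thus $z(t)\to z^*$, which must be an equilibrium.

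For the last claim, \eqref{eq:Wdot} keeps the solution in its component for as long as it is in $\Omega$. It can leave $\Omega$ only if some $v_i$ tends to $\vl$, and this is impossible in a compact subset of $\Omega$.
\end{proof}

In particular, a demand with no power flow solution in $\Omega$ forces b) or c). The last claim of the theorem shows that energy wells, as used in~\cite{do}, certify regions of attraction for the recovery dynamics, provided that they are compact in $\Omega$ and contain a single equilibrium.

\subsection{Stable Region Characterization}

Let $\sigma_1(z)\ge\dots\ge\sigma_n(z)$ be the singular values of the complex symmetric matrix
\[
K(z)=L^{-1/2}\operatorname{diag}\!\left(y_ie^{2j\theta_i}\right)L^{-1/2},
\]
and define
\begin{equation}\label{eq:M}
\sigma(z)=\sigma_1(z)=\|K(z)\|_2,\qquad M=\{z\in\Omega:\sigma(z)<1\}.
\end{equation}
The condition $\sigma=1$ is a network version of impedance matching. In a DC star with line conductance $g_l$ and load conductances $g_i$ we have $\sigma=\sum_ig_i/g_l$, so $M$ is the stable region found in~\cite{am}.

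\begin{lemma}[Inertia of the Power Flow Jacobian]\label{lem:hess}
Let $H(z)=\nabla^2\Pi(z)=-Ds(z)$. The numbers of negative and of zero eigenvalues of $H$ are $\#\{k:\sigma_k>1\}$ and $\#\{k:\sigma_k=1\}$, respectively. Moreover,
\begin{equation}\label{eq:rayleigh}
1-\sigma(z)=\min_{\xi\ne0}\frac{\ip{\xi}{H\xi}}{|L^{1/2}[V]\xi|^2}.
\end{equation}
\end{lemma}

\begin{theorem}[Stable Region Characterization]\label{thm:region}
At an equilibrium $z^*\in\Omega$, the linearization of \eqref{eq:load} has exactly $\#\{k:\sigma_k>1\}$ eigenvalues with positive real part, exactly $\#\{k:\sigma_k=1\}$ zero eigenvalues, and no other eigenvalue on the imaginary axis. Hence $z^*$ is exponentially stable if and only if $z^*\in M$, it is unstable if $\sigma(z^*)>1$, and no Hopf bifurcation occurs in $\Omega$.
\end{theorem}

\begin{proof}
By \eqref{eq:gradient} the linearization is $-B^{-1}H$, with $B$ and $H$ viewed as real $2n\times2n$ matrices. We use a standard inertia argument, cf.~\cite{os}. For $t\in[0,1]$, the matrix $B_t=(1-t)B+t\I$ has positive definite symmetric part.

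Suppose that $Hx=j\nu B_tx$ with $\nu\in\R$ and $0\ne x\in\C^{2n}$. The imaginary part of $x^HHx$ is zero, so $\nu\re x^HB_tx=0$ and $\nu=0$. Next, if $B_t^{-1}Hx=x'\in\ker H$ for real $x,x'$, then $\ip{x'}{B_tx'}=\ip{x'}{Hx}=0$ and $x'=0$. The zero eigenvalue is therefore semisimple. Thus $-B_t^{-1}H$ has exactly $\dim\ker H$ eigenvalues on the imaginary axis for every $t$, all equal to zero. By continuity, the number of eigenvalues in each open half-plane does not depend on $t$. At $t=1$ these numbers are given by Lemma~\ref{lem:hess}.

The stability statements follow by linearization, once we check that they are unaffected when $z^*$ lies on the boundary of $\{\re y\ge0\}$. By \eqref{eq:load}, the component $y_i^\perp$ of $y_i$ orthogonal to $\R s_i^0$ satisfies $\dot y_i^\perp=-v_i^\gamma y_i^\perp$. So the subspace $\{y^\perp=0\}$ is invariant and carries all eigenvalues with nonnegative real part. Near the equilibrium, this subspace lies in the state space.
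\end{proof}

Consequently, every point of a regular loading branch before the nose is exponentially stable. For these networks, the static limit and the dynamic limit coincide.

\begin{remark}[Tap Changers]
Consider continuous tap changers $\dot m_i=v_i/m_i-1$ with a common time constant, feeding fixed admittances $s_i^0$, so that $y_i=s_i^0/m_i^2$~\cite{liuvu,cui}. At an equilibrium $m_i=v_i$, and $x_i=-2\,\delta\log m_i$ obeys $\dot x_i=-v_i^{-1}(x_i+2\,\delta\log v_i)$. This is the linearization of \eqref{eq:load} on $\{y^\perp=0\}$ for $\gamma=-1$. Hence the criterion $\sigma<1$ is also exact for tap changers with active and reactive loads satisfying \eqref{eq:sign}, at voltages above $1/(1+2\sqrt2)\approx0.26$.
\end{remark}

\section{Voltage Collapse Stabilization}\label{sec:vcs}

We now let the flexible loads coordinate through one shared scalar.

\subsection{VCS Controller}

Each flexible load follows \eqref{eq:load} with its demand $\mu\kappa_i$ replaced by the set-point $\lambda\kappa_i$. The inflexible loads are unchanged. With gains $a,b>0$ and one controller state $r$, the closed loop is
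\begin{subequations}\label{eq:cl}
\begin{align}
\dot y_i&=-v_i^{\gamma-2}\left(v_i^2y_i-s_i^I-\lambda\kappa_i\right),\qquad i\in N,\label{eq:cl-y}\\
\lambda&=\big(r+b\ip{\kappa}{z}\big)_+,\label{eq:cl-l}\\
\dot r&=a\min\{1-\sigma(z),\ \mu-\lambda\}.\label{eq:cl-r}
\end{align}
\end{subequations}
Since $\lambda\ge0$, the set $\{\re y\geq0\}$ remains invariant.

The fast loop \eqref{eq:cl-l} is a droop on a weighted sum of the log-voltages and phase angles at the flexible buses. We choose this signal because it preserves the structure of Theorem~\ref{thm:energy}. Indeed, \eqref{eq:cl-y} and \eqref{eq:cl-l} are equivalent to
\begin{equation}\label{eq:U}
B(z)\dot z=-\nabla_zU(z,r),\qquad U(z,r)=\Pi(z)+\ip{s^I}{z}+\frac1{2b}\big(r+b\ip{\kappa}{z}\big)_+^2 .
\end{equation}
The last term of $U$ supplies the curvature that $\Pi$ loses at the nose.

The slow loop \eqref{eq:cl-r} raises consumption until either the demand or the capacity is reached. It needs $L$ and the voltage phasors at all buses. Neither $s^I$, nor $\lmax$, nor the location of the nose appears in the control law. As in~\cite{am}, flexible loads may exceed their demand during transients.

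\subsection{Equilibrium Characterization}

\begin{proposition}[Equilibrium Characterization of \eqref{eq:cl}]\label{prop:eq}
The equilibria of \eqref{eq:cl} are the states with $s(z)=s^I+\lambda\kappa$ that belong to the \emph{load satisfaction} set $\mathcal E_s=\{\lambda=\mu,\ \sigma\le1\}$ or to the \emph{proportional allocation} set $\mathcal E_p=\{\lambda<\mu,\ \sigma=1\}$.
\end{proposition}

\begin{proof}
The right side of \eqref{eq:cl-y} vanishes exactly when $s(z)=s^I+\lambda\kappa$. The minimum in \eqref{eq:cl-r} vanishes exactly when both of its arguments are nonnegative and one of them is zero.
\end{proof}

By Lemma~\ref{lem:hess}, load is shed in steady state only where the power flow Jacobian is singular. Also, no power flow solution with $\sigma>1$ is an equilibrium. In the star network this removes the undesired low-voltage equilibrium of the controller in~\cite{am}.

\section{Stability Analysis of VCS Controller}\label{sec:stab}

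Throughout this section we fix a regular loading branch and a gain $b>0$.

\subsection{Stability of the Efficient Operating Points}

When the branch is parametrized by $r$, the nose becomes a regular point.

\begin{lemma}[Unfolding of the Nose]\label{lem:unfold}
There are numbers $r_0<r_*<r_1$ and a Lipschitz curve $\zeta:(-\infty,r_1]\to\Omega$ with $\nabla_zU(\zeta(r),r)=0$ such that, with $\hat\lambda(r)=(r+b\ip{\kappa}{\zeta(r)})_+$ and $\hat\sigma(r)=\sigma(\zeta(r))$:
\begin{enumerate}[label=\alph*)]
\item $\zeta(r)=z_{\hat\lambda(r)}$ for $r\le r_*$. Here $\hat\lambda=0$ on $(-\infty,r_0]$, $\hat\lambda'>0$ on $(r_0,r_*)$, and $\hat\lambda(r_*)=\lmax$.
\item $\hat\sigma<1$ on $(-\infty,r_*)$ and $\hat\sigma>1$ on $(r_*,r_1]$. Near $r_*$, $|\hat\sigma(r)-1|\ge c_0|r-r_*|$ for some $c_0>0$.
\item There is $\delta>0$ such that, on the ball $|z-\zeta(r)|\le\delta$, all load voltages exceed $\vl$ and $U(\cdot,r)$ is strongly convex with Lipschitz gradient, uniformly in $r\le r_1$.
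\end{enumerate}
\end{lemma}

For $\mu>0$, let $r_\mu\in(r_0,r_*]$ be defined by $\hat\lambda(r_\mu)=\min\{\mu,\lmax\}$. The desired equilibrium is $(\zeta(r_\mu),r_\mu)$.

\begin{theorem}[Stability of VCS Controller]\label{thm:stab}
Consider a network with uniform R/X ratio and a regular loading branch, and let $b>0$. There are $a^*>0$ and a neighborhood $\mathcal T$ of the whole curve $\{(\zeta(r),r):r\le r_*\}$ in $\Omega\times\R$, both independent of $\mu$, such that the following hold for every $a\in(0,a^*)$.
\begin{enumerate}[label=(\arabic*)]
\item The set $\mathcal T$ is forward invariant under \eqref{eq:cl} for every measurable demand level $\mu(t)\ge0$, however large or rapidly varying. In particular, voltage does not collapse.
\item For every constant $\mu>0$, the equilibrium $(\zeta(r_\mu),r_\mu)$ is asymptotically stable and attracts all of $\mathcal T$. It is exponentially stable if $\mu\ne\lmax$.
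\item Let $z(0)$ be any state from which full curtailment, $\lambda\equiv0$, leads to $z_0$. If $r(0)$ is sufficiently negative, then the solution of \eqref{eq:cl} enters $\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The closed loop is not differentiable at the equilibrium when $\mu=\lmax$, so we do not linearize. We use a nonsmooth version of the composite Lyapunov functions of singular perturbation theory~\cite{khalil}.

Let $e=z-\zeta(r)$. We work on the set where $z\in\Omega$, $r\le r_1$ and $|e|\le\delta$, on which $z$ ranges over a compact subset of $\Omega$. No constant below depends on $a$ or $\mu$. Define $\rho\ge0$ by
\[
\rho^2=U(z,r)-U(\zeta(r),r).
\]
By Lemma~\ref{lem:unfold}c), the quantities $\rho$, $|e|$ and $|\nabla_zU|$ are within constant factors of one another. Since $\partial_rU=\lambda/b$ and $\nabla_zU(\zeta(r),r)=0$, equation \eqref{eq:U} gives
\[
\frac{d}{dt}\rho^2=-\ip{\dot z}{B\dot z}+\frac{\lambda-\hat\lambda(r)}{b}\,\dot r .
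\]
By Theorem~\ref{thm:energy} and compactness, $\ip{\dot z}{B\dot z}$ is within constant factors of $|\nabla_zU|^2$. Also $|\lambda-\hat\lambda|\le b|\kappa||e|$. Now put
\[
F_\mu(r)=\min\{1-\hat\sigma(r),\ \mu-\hat\lambda(r)\}.
\]
The functions $\sigma$ and $\lambda$ are bounded and Lipschitz in $z$, and the minimum in \eqref{eq:cl-r} lies between $\min\{1-\sigma,-\lambda\}$ and $1$. It follows that $r$ and $\rho$ are Lipschitz in time, and that there are $c,C>0$ such that, for almost all $t$,
\begin{equation}\label{eq:est}
\dot\rho\le-c\rho+C|\dot r|,\qquad|\dot r-aF_\mu(r)|\le aC\rho,\qquad|\dot r|\le aC .
\end{equation}
Choose $\rho_0>0$ so small that $C\rho_0<\hat\sigma(r_1)-1$ and that $\rho\le\rho_0$ implies $|e|\le\delta/2$. Set
\[
\mathcal T=\{(z,r):\ z\in\Omega,\ r\le r_1,\ |e|\le\delta,\ \rho\le\rho_0\},\qquad a^*=\frac{c}{C^2}\min\Big\{\rho_0,\frac13\Big\}.
\]

(1) A solution can leave $\mathcal T$ only through $\rho=\rho_0$ or through $r=r_1$. By \eqref{eq:est},
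\[
\dot\rho\le-c\rho+aC^2,\qquad \dot r\le a\big(1-\hat\sigma(r)+C\rho\big).
\]
The first bound is negative near $\rho=\rho_0$, and the second is negative near the face $r=r_1$ of $\mathcal T$. So $\mathcal T$ is invariant. Since $z$ and $\dot r$ are bounded, solutions exist for all $t\ge0$.

(2) We first determine the sign of $F_\mu$ from Lemma~\ref{lem:unfold}. For $r<r_\mu$ both arguments of the minimum are positive. For $r_\mu<r\le r_*$ the second is negative, and for $r_*<r\le r_1$ the first is negative. Hence $(r-r_\mu)F_\mu(r)<0$ for $r\neq r_\mu$, and $F_\mu(r_\mu)=0$. By \eqref{eq:est}, for almost all $t$,
\[
\frac{d}{dt}|r-r_\mu|\le-a|F_\mu(r)|+aC\rho,\qquad\dot\rho\le-c\rho+aC|F_\mu(r)|+aC^2\rho .
\]
Therefore $\Phi=|r-r_\mu|+\rho/(2C)$ satisfies
\begin{equation}\label{eq:Phi}
\dot\Phi\le-\frac a2\,|F_\mu(r)|-\frac{c-3aC^2}{2C}\,\rho .
\end{equation}
The function $\Phi$ is positive definite about the equilibrium and has compact sublevel sets in $\mathcal T$. For $a<a^*$, the right side of \eqref{eq:Phi} is continuous and negative everywhere in $\mathcal T$ except at the equilibrium. This proves asymptotic stability and attraction of $\mathcal T$.

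Near $r_\mu$ we have $F_\mu=\mu-\hat\lambda$ if $\mu<\lmax$, and $F_\mu=1-\hat\sigma$ if $\mu>\lmax$. In both cases Lemma~\ref{lem:unfold} bounds $|F_\mu(r)|$ below by a positive multiple of $|r-r_\mu|$. Then \eqref{eq:Phi} gives exponential stability.

(3) Let $\tilde z(t)\to z_0$ be the solution with $\lambda\equiv0$. For $r\le r_0$ we have $\zeta(r)=z_0$, and $\rho$ is at most a constant times $|z-z_0|$. So there is $T$ such that $(\tilde z(T),r)\in\mathcal T$ for all $r\le r_0$. Suppose that
\[
r(0)\le\min\Big\{r_0,\ -b\max_{t\le T}\ip{\kappa}{\tilde z(t)}\Big\}-aT .
\]
Since $\dot r\le a$, the closed-loop solution has $\lambda=0$ and $z=\tilde z$ on $[0,T]$, and $r(T)\le r_0$. It is therefore in $\mathcal T$ at time $T$.
\end{proof}

The location of the flexible loads enters only through Definition~\ref{def:branch}. In particular, a single flexible load suffices to stabilize its nose, however many inflexible loads the network has.

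\subsection{Behavior at the Bifurcation Point}

As $\mu$ increases through $\lmax$, the equilibrium moves continuously along the branch, passes from $\mathcal E_s$ to $\mathcal E_p$, and then remains at the nose. By Theorem~\ref{thm:stab}, it is the only equilibrium in $\mathcal T$ and it is asymptotically stable for every $\mu>0$. This includes $\mu=\lmax$, the case left open in~\cite{am}. Thus the controller removes the saddle-node without creating further equilibria near the branch.

Since all these equilibria lie in the same set $\mathcal T$, the system also passes safely from one to another after a step in $\mu$ of any size.

\section{Limits of Voltage Collapse Stabilization}\label{sec:limits}

We now allow different R/X ratios, so that the rotated line admittances $w_{ik}$ are complex numbers with positive real part. Equations \eqref{eq:kcl} and \eqref{eq:load} and Definition~\ref{def:branch} keep their meaning. The next property is necessary for stabilization by any controller, whatever its information, memory or speed.

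\begin{definition}[Stabilizable Operating Point]
An operating point $y^*$ is stabilizable if, for every neighborhood $\mathcal U$ of $y^*$ and every initial state sufficiently close to $y^*$, some choice of the flexible admittances as measurable functions of time keeps $y(t)$ in $\mathcal U$ for all $t\ge0$.
\end{definition}

Our counterexample is built from a three-bus \emph{cell}. Let $\omega=e^{2\pi j/3}$ and $\Upsilon=1.1\,e^{j\psi}$ with $\psi>0$ small. Bus $k\in\{0,1,2\}$ of the cell has an inflexible load with real demand $q>0$. It is joined to a terminal $k$ by a line of admittance $1$, and to each of the other two buses by a line of admittance $(\Upsilon-1)/3$.

\begin{lemma}[Oscillatory Instability of a Cell]\label{lem:cell}
Hold the terminal voltages at $A\omega^k$, with $A>0$. The function $p(g)=g/|\Upsilon+g|^2$ is increasing on $(0,|\Upsilon|)$. For $g$ in this interval with $A^2p(g)=q$, the state $y=g\mathbf 1$ is an equilibrium of the cell, with voltage magnitudes $A/|\Upsilon+g|$ and nonsingular linearization. There is $g_H\in(1,|\Upsilon|)$, depending only on $\Upsilon$, such that the linearization is Hurwitz for $g<g_H$ and has eigenvalues with positive real part for $g>g_H$.
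\end{lemma}

\begin{theorem}[Impossibility for Mixed R/X Ratios]\label{thm:imp}
Let $\gamma\in[-2,2]$ and $\varepsilon\in(0,1)$. There is a network with ten load buses and $0\le\arg w_{ik}\le\varepsilon$ on all lines, together with a regular loading branch, such that $z_\lambda$ is not stabilizable for any $\lambda\in[\varepsilon\lmax,\lmax]$.
\end{theorem}

\begin{proof}
Choose $\psi$ so small that $\arg(\Upsilon-1)\le\varepsilon$. Take three sources with voltages $\omega^k$. Join source $k$ by a unit line to a \emph{feeder} bus $k$, which has a flexible load with $\kappa=1$ and no inflexible demand. Attach two identical cells with the feeders as their terminals, and multiply all admittances and demands in the cells by a small number $\eta>0$. Finally, join a tenth bus to source $0$ by a unit line, and give it a flexible load with $\kappa=1/(4\lmax)$. The numbers $q$ and $\lmax$ are chosen below.

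The tenth bus is decoupled from the others. Its voltage solves $v(1-v)=\lambda/(4\lmax)$ with $v\ge1/2$. It is exponentially stable for $\lambda<\lmax$ and has a generic saddle-node at $\lmax$.

\emph{The branch.} Measure the cell admittances in units of $\eta$. The dynamics of the other nine buses then depend smoothly on $\eta$, including at $\eta=0$, where the cells do not affect the feeders. At $\eta=0$ the feeders have the exponentially stable equilibrium voltages $A\omega^k$, where $A(1-A)=\lambda$ and $A>1/2$.

Fix $g_1\in(g_H,|\Upsilon|)$, let $g_0\in(1,g_H)$, and put $q=p(g_0)$. By Lemma~\ref{lem:cell}, the cells are in equilibrium at $g\in[g_0,g_1]$ when
\[
A=A(g):=\sqrt{p(g_0)/p(g)},\qquad\lambda=\lambda(g):=A(g)\big(1-A(g)\big).
\]
We have $A(g)^2\ge g_0/g>1/1.1$. So $\lambda(g)$ increases from $\lambda(g_0)=0$, and all nine voltages exceed $1/(2.2\sqrt{1.1})>0.43>\vl$. Set $\lmax=\lambda(g_1)$. As $g_0\uparrow g_H$, the value $\lambda(g_H)$ tends to zero, while $\lambda(g_1)$ has a positive limit. We fix $g_0$ with $\lambda(g_H)<\varepsilon\lmax$.

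At $\eta=0$ the linearization of the nine buses is block triangular. By Lemma~\ref{lem:cell}, it is nonsingular for all $\lambda\in[0,\lmax]$ and Hurwitz at $\lambda=0$. Moreover, the Jacobian $J_\lambda$ of one cell with its terminal voltages held fixed has an eigenvalue with positive real part for all $\lambda\in[\varepsilon\lmax,\lmax]$. By the implicit function theorem and compactness, the branch, the voltage bound and these three properties persist for some $\eta>0$. At an equilibrium, the linearization is nonsingular exactly when $Ds$ is. Together with the tenth bus, we therefore have a regular loading branch.

\emph{The obstruction.} Fix $\lambda\in[\varepsilon\lmax,\lmax]$. The two cells obey the same equation, driven by the same terminal voltages. By the integral form of the mean value theorem, the difference $d\in\R^6$ of their states satisfies $\dot d=J(t)d$. Here $J(t)$ is as close to $J_\lambda$ as we wish while the state stays in a sufficiently small ball $\mathcal U$ around the operating point.

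Choose $c>0$ such that $J_\lambda-c\I$ has an eigenvalue with positive real part and none on the imaginary axis. By the inertia theorem~\cite{os}, there is a symmetric matrix $X$ with a positive eigenvalue such that
\[
(J_\lambda-c\I)^TX+X(J_\lambda-c\I)\succ0 .
\]
For small $\mathcal U$ the same inequality holds with $J(t)$ in place of $J_\lambda$. Then $\frac{d}{dt}(d^TXd)\ge2c\,d^TXd$ in $\mathcal U$, whatever the flexible loads do. Every solution with $d(0)^TXd(0)>0$ thus leaves $\mathcal U$, and such initial states exist arbitrarily close to the operating point.
\end{proof}

Theorem~\ref{thm:imp} shows that no tolerance on the line angles guarantees exact VCS for all networks. The fraction $\varepsilon$ refers to the flexible capacity $\lmax$, not to the total load. For a fixed uniform network and $\mu\ne\lmax$, the equilibrium of Theorem~\ref{thm:stab} is exponentially stable and the closed loop is smooth near it. A nearby stable equilibrium therefore survives small changes of line angles and time constants.

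\begin{remark}[Unequal Time Constants]\label{rem:tau}
If load $i$ has time constant $\tau_i$, then $B$ in \eqref{eq:gradient} is multiplied on the left by $[\tau]$. For $\gamma=0$, Theorems~\ref{thm:energy}--\ref{thm:stab} therefore hold with the same proofs whenever $[\tau]L+L[\tau]\succ0$.

Some restriction on $\tau$ is needed even for a uniform R/X ratio. Feed two buses by unit lines from sources with voltages $1$ and $e^{j\pi/3}$, join them by a line of real admittance $t\ge0$, and scale the demand $(1/4,\,3j/10)$ up from zero. Let
\[
J_{ik}=\frac{\partial\log|s_i|}{\partial\log|y_k|}=\delta_{ik}-2\re\Big(\big((L+[y])^{-1}\big)_{ik}\,y_k\frac{V_k}{V_i}\Big).
\]
For $t=0$ the branch ends in a generic saddle-node at $y=(1,j/3)$, and this saddle-node persists for small $t>0$. There
\[
J_{22}=\tfrac45+O(t),\qquad J_{21}=-\tfrac14t+O(t^2),\qquad J_{12}=\tfrac{12\sqrt3-9}{50}\,t+O(t^2).
\]
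Since $\det J=0$ at the nose, $J_{11}=J_{12}J_{21}/J_{22}<0$ there, and hence also at some earlier point with $\sigma<1$. At that point the linearization $-[\tau]^{-1}[v]^\gamma J$ has positive trace if $\tau_2/\tau_1$ is large. The point is then unstable although it lies in $M$.
\end{remark}

\section{Conclusions}\label{sec:concl}

In a meshed AC network with uniform R/X ratio and fixed-phasor sources, loads that satisfy \eqref{eq:sign} and recover with a common time constant descend the classical energy function, as long as the voltages exceed the bound in \eqref{eq:omega}. The nose of a regular loading branch is then its exact stability limit, and a controller with one state lets the flexible loads operate the network there. With mixed R/X ratios, an oscillatory instability that no flexible load can influence may come first.

Several questions remain. We do not claim that the constant $\sqrt2-1$ is optimal. The model leaves out generator dynamics and generators with fixed active power. Our capacity is the nose of the branch being followed, and we do not compare it with other branches. Finally, the counterexample of Theorem~\ref{thm:imp} has loops and several sources, so the case of radial feeders with mixed R/X ratios is open.

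\appendix
\section{Proofs of Lemmas}

\paragraph*{Lemma~\ref{lem:hardy}.}
\begin{proof}
Since $\re y\ge0$, it suffices to show that $\re x^H[v]^{-\gamma}Lx>0$. For $\gamma=0$ this is $L\succ0$. Otherwise let $\beta=|\gamma|/2\in(0,1]$ and $x=[v]^{\gamma/2}u$. Then $\re x^H[v]^{-\gamma}Lx=u^H\Lambda u$, where
\[
\Lambda_{ii}=L_{ii},\qquad\Lambda_{ik}=-w_{ik}c_{ik}\quad(k\neq i),\qquad c_{ik}=\cosh\Big(\beta\log\frac{v_i}{v_k}\Big).
\]
Comparing power series gives $\cosh\beta t-1\le\beta^2(\cosh t-1)$, and hence
\begin{equation}\label{eq:cosh}
c_{ik}\le1+\frac{\beta^2(v_i-v_k)^2}{2v_iv_k}.
\end{equation}

Let $m=\min_{i\in N}v_i$ and
\[
f(t)=\frac{2m^2}{\beta^2}-(t-m)^2 .
\]
The hypothesis $m>\vl=\beta/(\beta+\sqrt2)$ says exactly that $f(1)>0$. So $f$ is positive, concave and nonincreasing on $[m,1]$. Write $f_i=f(v_i)$, and let $\ell_i(t)=f_i+f'(v_i)(t-v_i)$ be the tangent at $v_i$. For $i,k\in N$ we have $\beta^2f_k\le2m^2\le2v_iv_k$, so \eqref{eq:cosh} gives
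\[
c_{ik}f_k\le f_k+(v_i-v_k)^2=\ell_i(v_k).
\]
For $k\in S$ we have $v_k\le1$, and so $\ell_i(v_k)\ge\ell_i(1)\ge f(1)$. Therefore
\begin{align*}
(\Lambda f)_i&\ge L_{ii}f_i-\sum_{k\in N\cup S}w_{ik}\ell_i(v_k)+f(1)\sum_{k\in S}w_{ik}\\
&=-f'(v_i)\sum_{k\in N\cup S}w_{ik}(v_k-v_i)+f(1)\sum_{k\in S}w_{ik}\ \ge\ f(1)\sum_{k\in S}w_{ik},
\end{align*}
where the last step uses \eqref{eq:sub} and $f'(v_i)\le0$.

Expanding the squares verifies the usual ground-state identity
\[
u^H\Lambda u=\sum_{i\in N}\frac{(\Lambda f)_i}{f_i}|u_i|^2+\sum_{\{i,k\}\subseteq N}w_{ik}c_{ik}f_if_k\Big|\frac{u_i}{f_i}-\frac{u_k}{f_k}\Big|^2 .
\]
All terms are nonnegative. If they all vanish, then $u_i/f_i$ is constant on each connected component of the graph induced on $N$, and it is zero at every bus adjacent to a source. Each component contains such a bus, so $u=0$.
\end{proof}

\paragraph*{Lemma~\ref{lem:hess}.}
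\begin{proof}
Replacing $z$ by $z+\xi$ changes $V_i$ to $V_i(1+\xi_i+\xi_i^2/2+\cdots)$. With $x=[V]\xi$, $u=L^{1/2}x$ and $LV-h=-[y]V$, the second-order terms of $\Pi$ give
\[
\ip{\xi}{H\xi}=x^HLx-\re\sum_{i\in N}\bar y_ie^{-2j\theta_i}x_i^2=|u|^2-\re u^T\bar Ku .
\]
By Takagi's factorization~\cite{hj}, the complex symmetric matrix $\bar K$ equals $R^T\operatorname{diag}(\sigma_k)R$ with $R$ unitary. In the coordinates $u'=Ru$,
\[
\ip{\xi}{H\xi}=\sum_{k=1}^n\Big((1-\sigma_k)(\re u_k')^2+(1+\sigma_k)(\im u_k')^2\Big).
\]
This gives \eqref{eq:rayleigh}. The eigenvalue counts follow from Sylvester's law of inertia.
\end{proof}

\paragraph*{Lemma~\ref{lem:unfold}.}
\begin{proof}
By Definition~\ref{def:branch}a), Theorem~\ref{thm:region} and Lemma~\ref{lem:hess}, $H(z_0)\succ0$. By Definition~\ref{def:branch}b) and continuity, $H(z_\lambda)\succ0$ for $\lambda<\lmax$, and $H\succeq0$ at the nose. Since $H$ is symmetric, we may take $\eta_*=\xi_*$ with $|\xi_*|=1$. Then
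\begin{equation}\label{eq:fold}
\ip{\kappa}{\xi_*}\ne0,\qquad D^3\Pi[\xi_*,\xi_*,\xi_*]\ne0 .
\end{equation}
Hence $H_b=H+b\,\kappa\ip{\kappa}{\cdot}$ is positive definite along the whole branch, including the nose.

a) Let $r(\lambda)=\lambda-b\ip{\kappa}{z_\lambda}$, $r_0=r(0)$ and $r_*=r(\lmax)$. For $\lambda<\lmax$ we have $dz_\lambda/d\lambda=-H^{-1}\kappa$, so $r'(\lambda)=1+b\ip{\kappa}{H^{-1}\kappa}>0$. Let $\hat\lambda$ be the inverse function on $[r_0,r_*]$, and put $\zeta(r)=z_{\hat\lambda(r)}$. This continuous curve solves
\[
\nabla\Pi(z)+s^I+\big(r+b\ip{\kappa}{z}\big)\kappa=0 .
\]
The Jacobian of the left side with respect to $z$ is $H_b$. By the implicit function theorem, $\zeta$ is smooth and extends to $[r_0,r_1]$ for some $r_1>r_*$. Take $r_1$ so close to $r_*$ that $H_b\succ0$, $\hat\lambda>0$ and $v_i>\vl$ on $[r_*,r_1]$. Then $\zeta(r)\in\Omega$, because $y_i=(s_i^I+\hat\lambda\kappa_i)/v_i^2$. For $r\le r_0$ put $\zeta(r)=z_0$. There $\hat\lambda=0$ and $\nabla_zU(z_0,r)=0$.

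b) The claim for $r<r_*$ follows from $H\succ0$ and \eqref{eq:rayleigh}. Differentiating the equation for $\zeta$ gives $H_b\zeta'=-\kappa$. At the nose $H_b\xi_*=b\ip{\kappa}{\xi_*}\kappa$, so
\[
\zeta'(r_*)=-\frac{\xi_*}{b\ip{\kappa}{\xi_*}} .
\]
The smallest eigenvalue $\nu(r)$ of $H(\zeta(r))$ is simple at $r_*$. By \eqref{eq:fold}, its derivative $\nu'(r_*)=D^3\Pi[\xi_*,\xi_*,\zeta'(r_*)]$ is nonzero. It is negative, since $\nu(r)>0=\nu(r_*)$ for $r<r_*$. By \eqref{eq:rayleigh}, $1-\hat\sigma$ and $\nu$ have the same sign and are within constant factors of each other. This proves b), after decreasing $r_1$ if necessary.

c) The image of $\zeta$ is a compact subset of $\Omega$, which gives the voltage bound for small $\delta$. The last term of $U$ is convex in $z$, and its gradient is Lipschitz with constant $b|\kappa|^2$. Fix $\bar r\in(r_0,r_*)$. For $r\le\bar r$ and small $\delta$, $H$ is uniformly positive definite on the balls, so $U(\cdot,r)$ is uniformly strongly convex there. For $r\in[\bar r,r_1]$, $\hat\lambda(r)$ is bounded away from zero. For small $\delta$ we then have $r+b\ip{\kappa}{z}>0$ throughout the balls, and $\nabla_z^2U=H_b$ is uniformly positive definite on them.
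\end{proof}

\paragraph*{Lemma~\ref{lem:cell}.}
\begin{proof}
Let $e_l=(\omega^{lk})_{k=0,1,2}$, with indices taken modulo $3$. The admittance matrix $Y$ of the cell satisfies $Ye_l=Y_le_l$, where $Y_0=1$ and $Y_1=Y_2=\Upsilon$. For $y=g\mathbf 1$ the voltages are $V=Ae_1/(\Upsilon+g)$, so each load consumes $A^2p(g)$. Also, $p'(g)=(|\Upsilon|^2-g^2)/|\Upsilon+g|^4>0$ for $g<|\Upsilon|$.

Let $v$ be the common voltage magnitude. The linearization of \eqref{eq:load} is
\[
\delta\dot y=-v^\gamma\big(\delta y-2g\re(Z\,\delta y)\big),\qquad Z=[V]^{-1}(Y+g\I)^{-1}[V].
\]
The imaginary part of $\delta y$ decays at rate $v^\gamma$. On real vectors the matrix is $-v^\gamma(\I-gZ-g\bar Z)$. We have
\[
Ze_l=\frac{e_l}{Y_{l+1}+g},\qquad\bar Ze_l=\overline{Ze_{-l}}=\frac{e_l}{\bar Y_{1-l}+g}.
\]
So the remaining eigenvalues are $-v^\gamma\chi_0$, $-v^\gamma\chi_1$ and $-v^\gamma\bar\chi_1$, where
\[
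\chi_0=\frac{|\Upsilon|^2-g^2}{|\Upsilon+g|^2},\qquad\chi_1=1-\frac{g}{\Upsilon+g}-\frac{g}{1+g}=\frac{\Upsilon-g^2}{(\Upsilon+g)(1+g)} .
\]
For $g<|\Upsilon|$ we have $\chi_0>0$, and $\chi_1\neq0$ because $\Upsilon$ is not real. Finally,
\[
2\re\chi_1=\chi_0+\frac{1-g}{1+g}
\]
is strictly decreasing on $[0,|\Upsilon|]$, positive at $g=1$ and negative at $g=|\Upsilon|$. Its unique zero is $g_H$.
\end{proof}

\end{document}
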